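\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\uu}{\mathbf{u}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cond}{\mathrm{cond}_2}

\title{Growth of approximation norms and loss of attainable accuracy\\ in block residual smoothing for linear systems\\ with multiple right-hand sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-interactive residual smoothing (CIRS) is designed to reduce the residual gap of Lanczos-type solvers.
For its block version (Bl-CIRS), Aihara, Imakura, and Morikuni bounded the gap in terms of the largest norm of the smoothed approximations.
We determine by what factor block smoothing can increase this norm when the primary method is block CG, started from zero, and the matrix is symmetric positive definite with condition number at most $\kappa$.
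In exact arithmetic and with at least two right-hand sides, the worst-case factor is $(\sqrt2-1)\kappa/4+\OO(1)$ for Bl-CIRS, against one for the global version.
We then consider all schemes that commute with changes of basis of the right-hand sides and keep the residual norm within a factor $\rho$ of the smallest primary residual norm so far.
The best possible factor is of order $1+\kappa/\rho^2$.
If only the Krylov information generated so far may be used, it is of order $\kappa/\rho$, for at least three right-hand sides and $\rho\le\sqrt\kappa/26$.
Finally, we show that the growth can destroy accuracy in binary floating-point arithmetic with unit roundoff $\uu$, when $1/\kappa$ and $\uu\kappa$ are small and Householder QR and unpivoted elimination are used.
Block CG solves two explicit systems of order four to relative residual $\OO(\uu)$, with or without global smoothing.
Bl-CIRS with orthonormalization, at whichever iteration it is stopped, leaves a relative residual of order at least $\uu\kappa$ on one of them.
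\end{abstract}

\noindent\textbf{Keywords.} multiple right-hand sides, block conjugate gradient method, residual smoothing, residual gap, lower bound

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65G50

\section{Introduction}

This paper concerns residual smoothing for iterative solvers of
\begin{align}
AX=B,\quad A\in\mathbb{R}^{n\times n},\quad B\in\mathbb{R}^{n\times s}. \label{AXB}
\end{align}
We ask how much attainable accuracy can be lost when the smoothing parameter is an $s$-by-$s$ matrix, and whether a better choice of this matrix can prevent the loss.
We take $A$ to be symmetric positive definite, because in this case any growth can be attributed to the block structure alone.
Throughout, $X^*:=A^{-1}B$, $\|\cdot\|$ is the Frobenius norm with inner product $\langle\cdot,\cdot\rangle_F$, $\|\cdot\|_2$ is the spectral norm, and $\bm e_j$ is the $j$th coordinate vector.

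\subsection{Block conjugate gradient method}

Let $R_0:=B-AX_0$, and let $\KK_k\subset\mathbb{R}^n$ be spanned by the columns of $R_0,AR_0,\dots,A^{k-1}R_0$, with $\KK_0:=\{\bm0\}$.
The block conjugate gradient (Bl-CG) approximation $X_k$ of O'Leary~\cite{OLeary} is characterized by two conditions: the columns of $X_k-X_0$ lie in $\KK_k$, and those of $R_k=B-AX_k$ are orthogonal to $\KK_k$.
In particular, $X_k=X^*$ for large $k$.
With $P_0:=R_0$ and orthonormalized direction matrices (cf.~\cite{Dubrulle}), an iteration reads
\begin{align}
\begin{split}
&Q_k=\mathbf{qf}(P_k),\quad W_k=AQ_k,\quad \sigma_k=Q_k^\top W_k,\quad \sigma_k\alpha_k=Q_k^\top R_k,\quad \tilde P_k=Q_k\alpha_k,\\
&X_{k+1}=X_k+\tilde P_k,\quad R_{k+1}=R_k-W_k\alpha_k,\quad \sigma_k\beta_k=W_k^\top R_{k+1},\quad P_{k+1}=R_{k+1}-Q_k\beta_k,
\end{split}\label{BlCG}
\end{align}
where $\mathbf{qf}$ returns the Q-factor of a thin QR decomposition.

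\subsection{Residual smoothing}

Minimal residual smoothing goes back to Sch\"onauer~\cite{Schonauer} and Weiss~\cite{Weiss}; see also Zhou and Walker~\cite{ZhouWalker}.
The block version of Jbilou~\cite{Jbilou} starts from $Y_0:=X_0$ and $S_0:=R_0$ and sets
\begin{align}
V_k=X_k-Y_{k-1},\quad Y_k=Y_{k-1}+V_k\eta_k,\quad S_k=S_{k-1}-AV_k\eta_k, \label{smooth}
\end{align}
where $\eta_k\in\mathbb{R}^{s\times s}$ minimizes $\|S_k\|$.
The global version restricts $\eta_k$ to scalars.

Gutknecht and Rozlo\v{z}n\'{i}k~\cite{GR} showed that the conventional implementations of smoothing do not improve the attainable accuracy.
Cross-interactive residual smoothing (CIRS)~\cite{AKI} addresses this by feeding the smoothed quantities back to the primary method.
The block scheme Bl-CIRS with orthonormalization, due to Aihara, Imakura, and Morikuni~\cite[Algorithm~2]{AIM24}, receives the increment $\tilde P_k$ and computes
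\begin{align}
\begin{split}
&V_{k+1}=\tilde Q_k\tilde\zeta_k+\tilde P_k,\quad [\tilde Q_{k+1},\tilde\xi_{k+1}]=\mathbf{qr}(V_{k+1}),\quad \tilde U_{k+1}=A\tilde Q_{k+1},\\
&(\tilde U_{k+1}^\top\tilde U_{k+1})\tilde\eta_{k+1}=\tilde U_{k+1}^\top S_k,\quad \tilde\zeta_{k+1}=\tilde\xi_{k+1}-\tilde\eta_{k+1},\\
&Y_{k+1}=Y_k+\tilde Q_{k+1}\tilde\eta_{k+1},\quad S_{k+1}=S_k-\tilde U_{k+1}\tilde\eta_{k+1},
\end{split}\label{BlCIRS}
\end{align}
with $V_1=\tilde P_0$.
It returns $X_{k+1}=Y_{k+1}+\tilde Q_{k+1}\tilde\zeta_{k+1}$ and $R_{k+1}=S_{k+1}-\tilde U_{k+1}\tilde\zeta_{k+1}$ to the primary method.
The global scheme Gl-CIRS~\cite{AIM22} computes instead
\begin{align}
\begin{split}
&V_{k+1}=(1-\eta_k)V_k+\tilde P_k,\quad U_{k+1}=AV_{k+1},\quad \eta_{k+1}=\langle S_k,U_{k+1}\rangle_F/\langle U_{k+1},U_{k+1}\rangle_F,\\
&Y_{k+1}=Y_k+\eta_{k+1}V_{k+1},\quad S_{k+1}=S_k-\eta_{k+1}U_{k+1},\quad R_{k+1}=S_{k+1}-(1-\eta_{k+1})U_{k+1}.
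\end{split}\label{GlCIRS}
\end{align}
In exact arithmetic, these schemes reproduce the block and global versions of \eqref{smooth}.

\subsection{On upper and lower bounds for the residual gap}

The attainable accuracy is governed by the residual gap $G_k:=(B-AY_k)-S_k$.
Let $\uu$ be the unit roundoff, let $\gamma_j:=j\uu/(1-j\uu)$, and suppose that no row of $A$ has more than $m$ nonzero entries.

\begin{theorem}[{\cite[Theorem~4.1]{AIM24}}]\label{thAIM}
Let \eqref{BlCIRS} be run in finite precision from $X_0=O$ with Householder or Givens QR, and let $\uu$ be small relative to the dimensions as in \cite[Lemma~4.1]{AIM24}. Then
\begin{align*}
\|G_k\|<(8\sqrt s\,\gamma_{m+3s}+\gamma_1)\,k\|A\|\max_{0<j\le k}\|Y_j\|+k\gamma_1\max_{0<j\le k}\|S_j\|.
\end{align*}
\end{theorem}

Smoothing controls the second term.
For the first, \cite[section~2.3]{AIM24} gives reasons to expect that $\|Y_j\|$ generically stays comparable to $\|X^*\|$, and experiments with random right-hand sides agree.
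That paper does not decide between Bl-CIRS and Gl-CIRS.

The role of the largest approximation was identified by Greenbaum~\cite{Greenbaum}.
Monotone residual norms give only the familiar estimate $\|Y_j\|\le(1+\cond(A))\|X^*\|$ for $X_0=O$.
For $s=1$ this is very pessimistic: smoothing CG yields the MINRES approximations~\cite{Weiss}, whose norms increase monotonically to $\|X^*\|$~\cite{FongSaunders}.
Sleijpen, van der Vorst, and Modersitzki~\cite{SVM} found a loss of accuracy in MINRES, but it originates in a three-term recurrence rather than in large approximations.
Recently, Sinha~\cite{Sinha} gave exact floating-point examples of failure for steepest descent and a Lanczos--Galerkin method, with one right-hand side and $\uu\,\cond(A)\ge8$.
We know of no earlier lower bound for the residual gap of a CIRS scheme.

We show that the pessimistic estimate has the correct order as soon as $s\ge2$, even relative to the largest Bl-CG approximation, and we extend the lower bound to all block schemes.
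Table~\ref{tab1} summarizes these results; the terms are defined in section~\ref{sec21}.
We then exhibit systems with $\uu\,\cond(A)\ll1$ on which Bl-CIRS creates a residual gap of order $\uu\,\cond(A)\|B\|$, while the unsmoothed and globally smoothed solvers are accurate.

\begin{table}[t]
\centering
\caption{Worst case of $\max_k\|Y_k\|/\max_k\|X_k\|$ for Bl-CG in exact arithmetic, with $X_0=O$ and the spectrum of $A$ in $[1/\kappa,1]$. The implied constants are absolute.}\label{tab1}
\begin{tabular}{lll}\toprule
\bf Scheme & \bf Range & \bf Amplification factor\\ \midrule
Gl-CIRS & $s\ge1$ & $1$\\
Bl-CIRS & $s\ge2$ & $(\sqrt2-1)\kappa/4+\OO(1)$\\
Best block scheme with peak factor $\rho$ & $s\ge2$, $\rho\ge1$ & $\Theta(1+\kappa/\rho^2)$\\
Best causal block scheme with peak factor $\rho$ & $s\ge3$, $1\le\rho\le\sqrt\kappa/26$ & $\Theta(\kappa/\rho)$\\ \bottomrule
\end{tabular}
\end{table}

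\subsection{Organization}

Section~\ref{sec2} proves the results in Table~\ref{tab1}.
Section~\ref{sec3} introduces a model problem of order four, and section~\ref{sec4} analyzes it in floating-point arithmetic.
Section~\ref{sec5} concludes.
Appendix~\ref{app} extends the floating-point lower bound to a zero initial guess and nearly orthonormal right-hand sides.

\section{Amplification of approximation norms}\label{sec2}

In this section, the arithmetic is exact, $X_0=O$, and $X_k$ is the Bl-CG approximation defined by the orthogonality condition.
The matrix $Y_k$ in \eqref{smooth} is unique even when $\eta_k$ is not, so no rank assumption on the iteration matrices is needed.

\subsection{General smoothing schemes}\label{sec21}

Fix $s$ and $\kappa\ge1$.
A \emph{problem} is a pair $(A,B)$ of any order $n$, where $A$ is symmetric with spectrum in $[1/\kappa,1]$ and $B\in\mathbb{R}^{n\times s}$ has full column rank.
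A \emph{scheme} assigns to each problem matrices $Y_0,Y_1,\dots\in\mathbb{R}^{n\times s}$ such that the columns of $Y_k$ lie in $\KK_k$.
It may depend on $\kappa$ and need not have the form \eqref{smooth}.
With $S_k:=B-AY_k$, we say that a scheme
\begin{itemize}
\item has \emph{peak factor} $\rho\ge1$ if $\|S_k\|\le\rho\min_{j\le k}\|R_j\|$ for all problems and all $k$;
\item is a \emph{block scheme} if replacing $B$ by $BM$ replaces $Y_k$ by $Y_kM$ for every nonsingular $M$;
\item is \emph{causal} if $Y_k$ depends on the problem only through $B,AB,\dots,A^kB$.
\end{itemize}
Its \emph{amplification factor} is
\begin{align*}
\Gamma:=\sup_{(A,B)}\frac{\sup_k\|Y_k\|}{\max_k\|X_k\|}.
\end{align*}
Both maxima are over the complete run, so the denominator is at least $\|X^*\|$.
The choice $A=I$ shows that $\Gamma\ge1$ for every scheme with a peak factor.

Bl-CIRS is a causal block scheme with peak factor one.
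Omitting the smoothing ($Y_k=X_k$) gives a causal block scheme with $\Gamma=1$ and peak factor $\sqrt\kappa$, because Bl-CG minimizes $\|A^{-1/2}R_k\|$.
For any block scheme with peak factor $\rho$ and finite $\Gamma$, letting $M\to\bm c\bm e_1^\top$ gives
\begin{align}
\|S_k\bm c\|\le\rho\min_{j\le k}\|R_j\bm c\|,\qquad \|Y_k\bm c\|\le\Gamma\max_j\|X_j\bm c\|\qquad\text{for all }\bm c\in\mathbb{R}^s. \label{comb}
\end{align}

\subsection{Comparison of global and block smoothing}

\begin{theorem}\label{thsharp}
Gl-CIRS has $\Gamma=1$. For $s\ge2$ and $\kappa\ge1+\sqrt2$, Bl-CIRS satisfies
\begin{align*}
\frac{\sqrt2-1}{4}\,\kappa\le\Gamma\le\frac{\sqrt2-1}{4}\,\kappa+\frac32 .
\end{align*}
\end{theorem}

The assertion on Gl-CIRS and the next lemma are standard consequences of the orthogonality of the residuals (cf.~\cite{Weiss,ZhouWalker,Jbilou}).
We include their short proofs.

\begin{lemma}\label{lmMR}
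For Bl-CIRS, the columns of $S_k$ are orthogonal to $A\KK_k$.
\end{lemma}
\begin{proof}
Let $k\ge1$, and let $\bm v\in\KK_k$ be $A$-orthogonal to $\KK_{k-1}$ and to the columns of $V_k$.
Then $\bm v^\top B=\bm v^\top AX_k=\bm v^\top A(V_k+Y_{k-1})=\bm0^\top$.
Since $\KK_k=\mathrm{range}(B)+A\KK_{k-1}$, we get $\bm v=\bm0$.
Hence $\KK_k=\KK_{k-1}+\mathrm{range}(V_k)$.
Now $S_k=S_{k-1}(I-\eta_k)+R_k\eta_k$ is orthogonal to $A\KK_{k-1}$ by induction, and to $AV_k$ by minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thsharp}]
For Gl-CIRS, the columns of $S_{k-1}$ lie in $\KK_k$, so $\langle S_{k-1},R_k\rangle_F=0$.
Until convergence, $\eta_k=\|S_{k-1}\|^2/(\|S_{k-1}\|^2+\|R_k\|^2)\in[0,1]$.
Thus $Y_k$ is a convex combination of $X_0,\dots,X_k$.

For Bl-CIRS, put $a:=\sqrt2-1$ and $\theta:=1/(2a)$.
On $[0,1]$, we have $|1-\theta t|\le1$ and $|t(1-\theta t)|\le a/2$, the latter with equality at $t=a$ and $t=1$.
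Let $k\ge1$, and let $\Pi$ be the orthogonal projector onto $(A\KK_k)^\perp$.
By Lemma~\ref{lmMR}, $S_k=\Pi B=\Pi A(I-\theta A)X^*$.
As in the usual proof of Buzano's inequality, we introduce the orthogonal matrix $2\Pi-I$:
\begin{align*}
2(X^*-Y_k)=(I-\theta A)X^*+A^{-1}(2\Pi-I)A(I-\theta A)X^*.
\end{align*}
Hence $\|X^*-Y_k\|\le(1/2+a\kappa/4)\|X^*\|$, which gives the upper bound.

For the lower bound with $s=2$, let $A:=\diag(1/\kappa,a,1)$, $\nu:=\sqrt{1+a^2}$, and $B:=[\bm b_1,\bm b_2]$, where
\begin{align*}
\bm b_1:=(0,1,1)^\top,\quad \bm p:=(0,1,-a)^\top,\quad \bm q:=(\nu,0,0)^\top,\quad
\bm b_2:=A^{-1}(\bm p+\bm q)=a\bm b_1+2\bm p+\kappa\bm q.
\end{align*}
The vectors $A\bm b_1$, $\bm p$, and $\bm q$ are mutually orthogonal, and $\|\bm p\|=\|\bm q\|=\nu$.
Moreover, $\bm b_1=\theta A\bm b_1+\bm p/2$, and $\bm x^*:=A^{-1}\bm b_1=\sqrt2\,\bm b_1+\bm p$ has norm $\nu/a$.
Projecting $\bm b_1$ onto the orthogonal vectors $A\bm b_1$ and $A\bm b_2=\bm p+\bm q$ gives $Y_1\bm e_1=\theta\bm b_1+\bm b_2/4$.
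Its first entry is $\kappa\nu/4=(a\kappa/4)\|\bm x^*\|$.
On the other hand,
\begin{align*}
X_1\bm e_1=\sqrt2\,\bm b_1+\frac{2\bm p+\kappa\bm q}{\kappa+2},
\end{align*}
because this vector lies in $\KK_1$ and its error is a multiple of $\bm p-\bm q$, which is orthogonal to $A\KK_1$.
It is a convex combination of $\bm x^*$ and $\sqrt2\,\bm b_1+\bm q$, and the latter is shorter than $\bm x^*$ since $\bm b_1^\top\bm p>0=\bm b_1^\top\bm q$.
As $\KK_2=\mathbb{R}^3$, we conclude that $\max_j\|X_j\bm e_1\|=\|\bm x^*\|$, and \eqref{comb} gives $\Gamma\ge a\kappa/4$.
For $s>2$, use $A\oplus I_{s-2}$ and $B\oplus I_{s-2}$.
\end{proof}

\subsection{Lower bounds for all block schemes}

One may try to avoid the growth by giving up exact minimization of the residual norm.
The next theorem determines how much can be gained.

\begin{theorem}\label{thtrade}
Let $\rho\ge1$.
\begin{enumerate}
\item[(i)] If $s\ge2$, every block scheme with peak factor $\rho$ has $\Gamma\ge\max\{1,\kappa/(1320\rho^2)\}$, and one of them has $\Gamma\le3+2\kappa/\rho^2$.
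\item[(ii)] If $s\ge3$ and $\rho\le\sqrt\kappa/26$, every causal block scheme with peak factor $\rho$ has $\Gamma\ge\kappa/(600\rho)$, and one of them has $\Gamma\le1+\kappa/\rho$.
\end{enumerate}
\end{theorem}

Thus, for $s\ge3$, a causal block scheme that merely lowers the peak factor from $\sqrt\kappa$ to $\sqrt\kappa/26$ already raises $\Gamma$ from one to order $\sqrt\kappa$.

By the singular value decomposition, a scheme is a block scheme exactly when it commutes both with column scalings and with orthogonal $M$.
Neither symmetry alone forces growth with $\kappa$.
Gl-CIRS has the second one.
Scalar minimal residual smoothing of each column separately has the first one, peak factor one, and $\Gamma\le\sqrt s$ by the same convexity argument.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thtrade}]
If $\rho>\sqrt\kappa/26$, the bound in (i) reduces to $\Gamma\ge1$.
We therefore assume $\rho\le\sqrt\kappa/26$ and $\Gamma<\infty$.
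Put $\ell:=5\rho$ and $\eps:=24/\kappa$, so that $\eps(\ell^2+3)\le672\rho^2/\kappa\le1$.
Define
\begin{align*}
T:=\diag(\eps,1,\dots,1),\quad N:=\begin{bmatrix}\ell&1\\1/\ell&0\end{bmatrix}\oplus I_{s-2},\quad
A:=\begin{bmatrix}T&TN^\top\\NT&NTN^\top+D\end{bmatrix},\quad B:=\begin{bmatrix}I_s\\O\end{bmatrix},
\end{align*}
where $D$ is a symmetric matrix with spectrum in $[1/3,3]$, to be chosen below.
The matrix $T^{1/2}(I+N^\top N)T^{1/2}$ is the direct sum of $2I_{s-2}$ and a positive definite block with trace at most $3$.
Hence $\|A\|_2\le6$.
Furthermore,
\begin{align*}
A^{-1}=\begin{bmatrix}T^{-1}&O\\O&O\end{bmatrix}+\begin{bmatrix}N^\top\\-I\end{bmatrix}D^{-1}\begin{bmatrix}N&-I\end{bmatrix},\qquad
\|A^{-1}\|_2\le\frac1\eps+3(\ell^2+3)\le\frac\kappa6 .
\end{align*}
Thus $(A/6,B/6)$ is a problem.
We apply the scheme to it and drop the common factor $1/6$, which does not affect \eqref{comb}.
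Since $N$ is nonsingular, $\KK_2=\mathbb{R}^{2s}$, and
\begin{align*}
X_1=\begin{bmatrix}T^{-1}\\O\end{bmatrix},\quad R_1=\begin{bmatrix}O\\-N\end{bmatrix},\quad X_2=X^*=X_1+\begin{bmatrix}N^\top\\-I\end{bmatrix}D^{-1}N.
\end{align*}
Since the columns of $Y_1$ lie in $\KK_1$, there is a matrix $\Phi=(\phi_{ij})$ such that
\begin{align*}
Y_1=\begin{bmatrix}T^{-1}\Phi\\O\end{bmatrix},\quad S_1=\begin{bmatrix}I-\Phi\\-N\Phi\end{bmatrix}.
\end{align*}

We use the first inequality in \eqref{comb} twice.
For $\bm c=\bm e_1$ and $j=0$, entries $2$ and $s+1$ of $S_1\bm c$ give $\phi_{21}^2+(\ell\phi_{11}+\phi_{21})^2\le\rho^2$, so $|\phi_{11}|\le\sqrt2\rho/\ell=\sqrt2/5$.
For $\bm c=\bm e_1-\ell\bm e_2$ and $j=1$, we have $\|R_1\bm c\|=1/\ell$, and the first entry gives $|1-\phi_{11}+\ell\phi_{12}|\le1/5$.
Therefore $\ell|\phi_{12}|\ge(4-\sqrt2)/5>1/2$ and
\begin{align}
\|Y_1\bm e_2\|\ge\frac{|\phi_{12}|}{\eps}>\frac1{2\ell\eps}. \label{forced}
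\end{align}

For (i), take $D=I$.
Then $\|X_1\bm e_2\|=1$ and $\|X^*\bm e_2\|=\sqrt{\ell^2+5}\le1.1\ell$.
By \eqref{comb} and \eqref{forced}, $\Gamma\ge1/(2.2\,\ell^2\eps)=\kappa/(1320\rho^2)$.

For (ii), take the two matrices $D_\pm:=I+\bm e_1\bm e_1^\top\pm(\bm e_1\bm e_3^\top+\bm e_3\bm e_1^\top)$, whose extreme eigenvalues are $(3\pm\sqrt5)/2$.
Since $AB$ does not depend on $D$, a causal scheme produces the same $Y_1$ for both.
With $\bm c_\pm:=\bm e_2\pm\bm e_3$, we have $D_\pm^{-1}N\bm c_\pm=\pm\bm e_3$.
For the problem with $D_\pm$, this gives $\|X_1\bm c_\pm\|=\sqrt2$ and $\|X^*\bm c_\pm\|=\sqrt6$.
Hence
\begin{align*}
\|Y_1\bm e_2\|\le\tfrac12(\|Y_1\bm c_+\|+\|Y_1\bm c_-\|)\le\sqrt6\,\Gamma,
\end{align*}
and \eqref{forced} yields $\Gamma\ge\kappa/(240\sqrt6\,\rho)\ge\kappa/(600\rho)$.
\end{proof}

\subsection{Specific schemes attaining the bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thtrade}(ii)]
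Let $\mu:=(\rho^2-1)/(\kappa-\rho^2)$, so that $(1+\mu\kappa)/(1+\mu)=\rho^2$.
In \eqref{smooth}, choose $\eta_k$ to minimize $\|S_k\|_\mu:=\|(I+\mu A^{-1})^{1/2}S_k\|$.
Then $AV_k\eta_k$ is the weighted orthogonal projection of $S_{k-1}$ onto $\mathrm{range}(AV_k)$, so this is a block scheme.
The normal equations are
\begin{align}
(AV_k+\mu V_k)^\top AV_k\,\eta_k=(AV_k+\mu V_k)^\top S_{k-1}, \label{weighted}
\end{align}
so the scheme is causal.
Comparison with $\eta_k=O$ and $\eta_k=I$ gives $\|S_k\|_\mu\le\min_{j\le k}\|R_j\|_\mu$.
For all $S,E\in\mathbb{R}^{n\times s}$,
\begin{align*}
(1+\mu)\|S\|^2\le\|S\|_\mu^2\le(1+\mu\kappa)\|S\|^2,\qquad
\frac{1+\mu\kappa}{\kappa^2}\|E\|^2\le\|AE\|_\mu^2\le(1+\mu)\|E\|^2.
\end{align*}
The first pair of inequalities gives the peak factor $\rho$.
The second pair and $\|S_k\|_\mu\le\|B\|_\mu$ give $\|X^*-Y_k\|\le(\kappa/\rho)\|X^*\|$.
\end{proof}

In the implementation \eqref{BlCIRS}, the choice \eqref{weighted} amounts to replacing $\tilde U_{k+1}^\top$ by $(\tilde U_{k+1}+\mu\tilde Q_{k+1})^\top$ on both sides of the small system.
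The number of multiplications by $A$ is unchanged.
The next scheme uses $X^*$ and serves only to show that (i) is sharp.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thtrade}(i)]
Fix $k$, let $\bar Y$ and $\bar S$ be the $k$th approximation and residual of Bl-CIRS, and put $E:=X^*-X_k$.
The columns of $E$ and $\bar S$ are orthogonal to $A\KK_k$, and those of $R_k-\bar S$ lie in $A\KK_k$.
Since $R_k=AE$ and $\|A\|_2\le1$,
\begin{align}
\|R_k\bm c\|^2\le(E\bm c)^\top R_k\bm c=(E\bm c)^\top\bar S\bm c\le\|E\bm c\|\|\bar S\bm c\|. \label{interp}
\end{align}
The quadratic forms $\|E\bm c\|^2$ and $\|\bar S\bm c\|^2$ have the same null space $\mathcal N=\{\bm c: X^*\bm c\in\KK_k\}$, on which $X_k$ and $\bar Y$ agree.
Diagonalize the two forms simultaneously modulo $\mathcal N$.
Let $\mathcal C'$ be spanned by $\mathcal N$ and the generalized eigenvectors with $\|E\bm c\|\le\rho^2\|\bar S\bm c\|$, and let $\mathcal C''$ be spanned by $\mathcal N$ and the remaining ones.
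These subspaces are orthogonal with respect to both forms.
Define $Y_k$ to agree with $X_k$ on $\mathcal C'$ and with $\bar Y$ on $\mathcal C''$.
Replacing $B$ by $BM$ maps both subspaces by $M^{-1}$, so this is a block scheme.

Write $\bm c=\bm c'+\bm c''$ with $\bm c'\in\mathcal C'$ and $\bm c''\in\mathcal C''$.
The sum $S_k\bm c=\bar S\bm c+(R_k-\bar S)\bm c'$ is orthogonal, and \eqref{interp} gives
\begin{align*}
\|S_k\bm c\|^2=\|\bar S\bm c\|^2+\|R_k\bm c'\|^2-\|\bar S\bm c'\|^2\le\|\bar S\bm c\|^2+(\rho^2-1)\|\bar S\bm c'\|^2\le\rho^2\|\bar S\bm c\|^2.
\end{align*}
Hence the scheme has peak factor $\rho$.
Finally,
\begin{align*}
\|(X^*-Y_k)\bm c\|\le\|E\bm c'\|+\kappa\|\bar S\bm c''\|\le(1+\kappa/\rho^2)\|E\bm c\|.
\end{align*}
Together with $\|E\|\le2\max_j\|X_j\|$, this gives $\Gamma\le3+2\kappa/\rho^2$.
\end{proof}

\section{A model problem}\label{sec3}

Large approximations make the bound in Theorem~\ref{thAIM} large, but this does not prove that accuracy is lost.
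For such a proof, we need an example with exactly representable data.
Let $\eps<1$ be a power of two.
From now on,
\begin{align*}
[\bm h_1,\bm h_2,\bm h_3,\bm h_4]:=\frac12\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix},\quad
T:=\begin{bmatrix}\eps&0\\0&1\end{bmatrix},\quad N:=\frac12\begin{bmatrix}1&1\\1&0\end{bmatrix}.
\end{align*}
With $F:=[\bm h_1,\bm h_2]$, $J:=[\bm h_3,\bm h_4]$, and $K:=F+JN$, define
\begin{align}
A:=KTK^\top+JJ^\top. \label{modelA}
\end{align}
This matrix is congruent to $\diag(\eps,1,1,1)$ through the fixed nonsingular matrix $[K,J]$.
Thus it is positive definite, $\|A\|$ is of order one, and $\cond(A)$ is of order $1/\eps$.

For $B=FT$ and $X_0=O$, Bl-CG gives $X_1=F$, $R_1=-JNT$, and $X_2=X^*=F-(J-FN^\top)NT$.
Since $\|N\|_2<1$, the primary residual decreases for every combination of the right-hand sides.
Bl-CIRS gives
\begin{align}
Y_1=FT^{-1}(I+N^\top N)^{-1}T,\qquad (I+N^\top N)^{-1}=\frac4{29}\begin{bmatrix}5&-1\\-1&6\end{bmatrix}. \label{modelY}
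\end{align}
Table~\ref{tab2} lists the resulting norms.
The first right-hand side contributes the direction $\bm h_1$, for which $\|A\bm h_1\|$ is of order $\eps$.
Bl-CIRS uses this direction to reduce the second residual slightly, and it needs a coefficient of order $1/\eps$ to do so.
The matrix $V_1=F$ already has orthonormal columns, so orthonormalization cannot help.

\begin{table}[t]
\centering
\caption{The model problem in exact arithmetic: leading terms as $\eps\to0$, where $\|B\|\to1$.}\label{tab2}
\begin{tabular}{lccc}\toprule
\bf Smoothing & \bf Residual, $k=1$ & \bf Approximation, $k=1$ & \bf Approximation, $k=2$\\ \midrule
None & $1/2$ & $\sqrt2$ & $\sqrt{46}/4$\\
Gl-CIRS & $\sqrt{1/5}\approx0.447$ & $4\sqrt2/5$ & $\sqrt{46}/4$\\
Bl-CIRS & $\sqrt{5/29}\approx0.415$ & $4/(29\eps)$ & $\sqrt{46}/4$\\ \bottomrule
\end{tabular}
\end{table}

\section{Rounding error analysis for the model problem}\label{sec4}

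We shift the model problem in two opposite directions without changing its initial residual:
\begin{align}
z:=\frac{\uu}{32\eps},\qquad X_0^\pm:=\pm z\,[\bm0,\bm h_2],\qquad B_\pm:=FT+AX_0^\pm. \label{shift}
\end{align}
The main result of this section is stated next and proved in section~\ref{sec43}.
Besides Bl-CG, it covers the solver proposed in \cite[Algorithm~3]{AIM24}, which combines Bl-CIRS with the block BiCGSTAB variant Bl-BiCGSTABpQ.

\begin{theorem}\label{thfp}
Assume the arithmetic of section~\ref{sec41}.
There are absolute constants $c_0,c_1>0$ with the following property.
If $\eps$ is a power of two with $\uu/c_0\le\eps\le c_0$, then the data \eqref{modelA} and \eqref{shift} are exactly representable, and the following holds for the systems $AX=B_\pm$ with initial guesses $X_0^\pm$.
\begin{enumerate}
\item[(a)] For both signs, two iterations of Bl-CG, without smoothing or with Gl-CIRS, give a true residual norm of at most $c_1\uu$.
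\item[(b)] Apply Bl-CIRS \eqref{BlCIRS} either to Bl-CG or, as in \cite[Algorithm~3]{AIM24}, to Bl-BiCGSTABpQ with shadow residual $R_0$.
For every $k\ge1$ that is reached, the computed $Y_k$ and $S_k$ are the same for both signs, and
\begin{align}
\max_\pm\|B_\pm-AY_k\|\ge\frac{\uu}{32\eps},\qquad \max_\pm\|(B_\pm-AY_k)-S_k\|\ge\frac{\uu}{32\eps}. \label{gaplower}
\end{align}
\end{enumerate}
\end{theorem}

Here $\|B_\pm\|$ is of order one, so the bounds \eqref{gaplower} are of order $\uu\,\cond(A)\|B_\pm\|$.
A test $\|S_k\|\le tol$ stops both runs at the same iteration, and at least one of the two answers is then inaccurate.
We do not determine which one.

The order in $\cond(A)$ is the largest that Theorem~\ref{thAIM} permits.
Under its assumptions, suppose that $\|S_j\|\le2\|B\|$ for $j\le k$ and that $\tau:=(8\sqrt s\,\gamma_{m+3s}+\gamma_1)k\|A\|\|A^{-1}\|_2\le1/2$.
Substituting $Y_j=A^{-1}(B-S_j-G_j)$ into that theorem gives $\max_{j\le k}\|G_j\|\le10\tau\|B\|$.
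For fixed $n$ and $k$, this is of order $\uu\,\cond(A)\|B\|$.
Appendix~\ref{app} attains this order with $X_0=O$, which is the setting of Theorem~\ref{thAIM}.

\subsection{Error models}\label{sec41}

We use a binary floating-point set $\mathbb F$ with rounding to nearest, ties to even, and no overflow or underflow.
Matrix products are formed by inner products in any fixed order, with each operation rounded.
As in \cite{AIM24}, the product in an update formula is formed before the addition.
QR decompositions use Householder transformations, and the $2$-by-$2$ systems are solved by Gaussian elimination without pivoting.

Put $\delta:=\uu/\eps$, so that $\eps,\delta\le c_0$; the constant $c_0$ is decreased finitely many times below.
The symbol $\OO(t)$ denotes a quantity whose norm is at most an absolute constant times $t$.
A matrix of full column rank is called \emph{well conditioned} if both it and its pseudoinverse, denoted by a superscript $+$, are $\OO(1)$.
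All dimensions are at most six.
We use the following facts.
\begin{description}
\item[(M1)] Entrywise, $|\fl(PQ)-PQ|\le\gamma_6|P||Q|$ \cite[section~3.5]{Higham}.
\item[(M2)] For the computed QR factors $\widehat Q$ and $\xi$ of $P$, there is an exactly column-orthonormal $Q$ such that $\widehat Q=Q+\OO(\uu)$ and $(Q\xi-P)\bm e_j=\OO(\uu\|P\bm e_j\|)$ for each $j$ \cite[section~19.3]{Higham}.
\item[(M3)] Let $\sigma=D_1\sigma_*D_2\in\mathbb F^{2\times2}$, where $D_1$ and $D_2$ are positive diagonal matrices and $\sigma_*$, $\sigma_*^{-1}$, and $1/(\sigma_*)_{11}$ are $\OO(1)$.
Then the elimination runs to completion, and each computed solution vector solves exactly a system with matrix $D_1(\sigma_*+\OO(\uu))D_2$.
This follows from the backward error bound $\gamma_6|\widehat L||\widehat U|$ \cite[Theorem~9.4]{Higham}, since $|\widehat L||\widehat U|=D_1\OO(1)D_2$.
\item[(M4)] If $x\in\mathbb F$ and $|y|<\uu|x|/2$, then $x+y$ rounds to $x$.
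\item[(M5)] If $t$ is a power of two, a sum of integer multiples of $t$ whose moduli add up to at most $t/\uu$ is computed exactly in any order.
\end{description}

\subsection{Local errors in the primary and smoothing steps}

We formulate two lemmas so that they also apply in Appendix~\ref{app}.
Let $F$, $J$, and $Z$ have two columns each, let $[F,J]$ have orthonormal columns, and put $K=F+JN$.
Assume that $Z=\OO(1)$ has orthogonal columns and that $A=\bar A+\OO(\uu)$, where $\bar A$ is symmetric and
\begin{align}
\begin{split}
&\bar A=\OO(1),\quad \bar A^{-1}=\OO(1/\eps),\quad Z^\top F=I,\quad Z^\top J=O,\\
&\bar AZ=KT,\quad \bar AJ=KTN^\top+J.
\end{split}\label{struct}
\end{align}
The model problem satisfies these assumptions with $\bar A=A$ and $Z=F$.
We write $R':=FT-KT=-JNT$.

\begin{lemma}\label{lmCG}
Let an iteration of \eqref{BlCG} start from the stored matrices $R=FT$ and $P=ZT$.
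\begin{enumerate}
\item[(a)] The computed increment satisfies $\tilde P=\OO(1)$ and $\bar A\tilde P=KT+\OO(\uu)$, and the updated residual is $R'+\OO(\uu)$.
\item[(b)] If the iteration is completed with any stored residual $\widehat R'=R'+\OO(\uu)$, then the next increment satisfies $\tilde P'=\OO(1)$ and $\bar A\tilde P'=R'+\OO(\uu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (M2), the computed Q-factor is within $\OO(\uu)$ of an exact Q-factor of $Z+\OO(\uu)$.
It therefore equals $Q+\OO(\uu)$, where $Z=Q\Lambda$ and $\Lambda$ is diagonal and well conditioned.
By \eqref{struct},
\begin{align*}
\sigma:=Q^\top\bar AQ=\Lambda^{-2}T,\qquad \bar AQ=K\Lambda\sigma .
\end{align*}
The computed small matrix is $\sigma+\OO(\uu)$, and (M3) applies with $D_1=D_2=T^{1/2}$.
Suppose that a computed right-hand side is $\sigma\bm y+\OO(\uu t)$ with $\bm y=\OO(t)$.
Then the computed solution satisfies $(\sigma+\OO(\uu))(\widehat{\bm y}-\bm y)=\OO(\uu t)$.
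Since $\sigma^{-1}=\OO(1/\eps)$, it follows that
\begin{align}
\widehat{\bm y}-\bm y=\OO(\delta t),\qquad \bar AQ(\widehat{\bm y}-\bm y)=K\Lambda\sigma(\widehat{\bm y}-\bm y)=\OO(\uu t). \label{solve}
\end{align}
As $Q^\top R=\sigma\Lambda$, the computed $\alpha$ is $\OO(1)$ and satisfies $\bar AQ\alpha=\bar AZ+\OO(\uu)$.
This proves (a).

For (b), let $\bm r$ be a column of $\widehat R'$.
We have $Q^\top\bar A\bm r=\sigma\Lambda K^\top\bm r$.
By \eqref{solve} with $t=\|\bm r\|$, the corresponding column $\bm p$ of the computed direction matrix $P'$ satisfies
\begin{align*}
\bm p=(I-ZK^\top)\bm r+\OO(\delta\|\bm r\|),\qquad \bar A\bm p=\bar A(I-ZK^\top)\bm r+\OO(\uu\|\bm r\|).
\end{align*}
Put $Z':=(I-ZK^\top)J=J-ZN^\top$, so that $\bar AZ'=J$ and $Z'^\top\bar AZ'=I$.
The first column of $\widehat R'$ is $\OO(\eps)$ and the second is $\OO(1)$.
Hence
\begin{align*}
P'T^{-1}=-Z'N+\OO(\delta),\qquad \bar AP'=R'+\OO(\uu).
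\end{align*}
Let $Q'$ and $\xi'$ be associated with $P'$ by (M2), and put $\sigma':=Q'^\top\bar AQ'$ and $\Omega:=\xi'T^{-1}$.
Then $Q'\Omega=-Z'N+\OO(\delta)$, so $\Omega=\OO(1)$ and $\Omega^\top\sigma'\Omega=N^\top N+\OO(\delta)$.
Thus $\sigma'$ is positive definite and well conditioned.
The next small system has computed matrix $\sigma'+\OO(\uu)$ and computed right-hand side $Q'^\top\bar AP'+\OO(\uu)=\sigma'\xi'+\OO(\uu)$.
By (M3), its computed solution is $\xi'+\OO(\uu)$.
Hence $\tilde P'=P'+\OO(\uu)$, which proves (b).
\end{proof}

\begin{lemma}\label{lmS}
Let $V\in\mathbb{R}^{n\times2}$ and $\Psi:=\bar AVT^{-1}$ be well conditioned.
Suppose that a step of \eqref{BlCIRS} has a stored auxiliary matrix $\widehat V$ with $\bar A\widehat V=\bar AV+\OO(\uu)$ and a stored smoothed residual $S=\OO(1)$.
Then the computed correction $\Delta:=\fl(\tilde Q\tilde\eta)$ satisfies
\begin{align*}
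\eps\Delta=V\bm e_1\bm e_1^\top\Psi^+S+\OO(\eps+\delta).
\end{align*}
\end{lemma}
\begin{proof}
Let $Q$ and $\xi$ be associated with $\widehat V$ by (M2).
Since $\bar A^{-1}=\OO(1/\eps)$, we have $\widehat V=V+\OO(\delta)$.
Therefore $Q\xi=V+\OO(\delta)$, $\xi$ is well conditioned, and $\bar AQ\xi=\Psi T+\OO(\uu)$.
The matrix $\Xi:=T\xi^{-1}T^{-1}$ is also well conditioned, because it arises from the upper triangular $\xi^{-1}$ by multiplying the off-diagonal entry by $\eps$.
Hence the computed $\tilde U$ satisfies
\begin{align*}
\tilde U=\Psi T\xi^{-1}+\OO(\uu)=\widehat\Psi T,\qquad \widehat\Psi=\Psi\Xi+\OO(\delta),
\end{align*}
with $\widehat\Psi$ well conditioned.
By (M1), the computed normal equations have matrix $T(\widehat\Psi^\top\widehat\Psi+\OO(\uu))T$ and right-hand side $T(\widehat\Psi^\top S+\OO(\uu))$.
By (M3) with $D_1=D_2=T$,
\begin{align*}
T\tilde\eta=\widehat\Psi^+S+\OO(\uu)=\Xi^{-1}\Psi^+S+\OO(\delta).
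\end{align*}
Since $T^{-1}\Xi^{-1}=\xi T^{-1}$, we obtain $\eps\Delta=Q\xi(\eps T^{-1})\Psi^+S+\OO(\delta)$.
It remains to use $Q\xi=V+\OO(\delta)$ and $\eps T^{-1}=\bm e_1\bm e_1^\top+\OO(\eps)$.
\end{proof}

\subsection{Lower bound for the residual gap}\label{sec43}

The difficulty in a lower bound is that later rounding errors might cancel earlier ones.
We avoid following them by showing that one addition erases the difference between the two problems.
This relies on the familiar fact that the stored approximation does not enter the residual recurrences (cf.~\cite{Greenbaum,Sinha}), which remains true for CIRS.

\begin{proof}[Proof of Theorem~\ref{thfp}]
The entries of $A$ are bounded integer multiples of $\eps/16$.
Since $A\bm h_2=\bm h_2+\bm h_3/2$, those of $B_\pm\bm e_2$ are bounded integer multiples of $z/4$.
By (M5), the data are representable, $AX_0^\pm$ is computed exactly, and the computed initial residual is exactly $FT$ for both signs.

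(a) Without smoothing, Lemma~\ref{lmCG} gives $\tilde P_0,\tilde P_1=\OO(1)$ and
\begin{align}
A(\tilde P_0+\tilde P_1)=KT+R'+\OO(\uu)=B_\pm-AX_0^\pm+\OO(\uu). \label{twostep}
\end{align}
The assertion follows from $X_2=X_0^\pm+\tilde P_0+\tilde P_1+\OO(\uu)$.

With \eqref{GlCIRS}, we have $U_1=KT+\OO(\uu)$ and $\|KT\|\ge1$.
Hence $\eta_1=\OO(1)$, $S_1=FT-\eta_1KT+\OO(\uu)$, and the returned residual is $R'+\OO(\uu)$.
Thus Lemma~\ref{lmCG}(b) and \eqref{twostep} apply again, and
\begin{align*}
U_2=(1-\eta_1)KT+R'+\OO(\uu)=S_1+\OO(\uu).
\end{align*}
For any $\eta_1$, the second column of $FT-\eta_1KT$ has norm at least $1/\sqrt5$.
Therefore $\eta_2=1+\OO(\uu)$ and $Y_2=X_0^\pm+\tilde P_0+\tilde P_1+\OO(\uu)$, as required.

(b) We first check that both primary methods give $A\tilde P_0=KT+\OO(\uu)$.
For Bl-CG, this is Lemma~\ref{lmCG}(a).
In \cite[Algorithm~3]{AIM24}, the first increment is $Q\alpha$, where $Q=\mathbf{qf}(R_0)$ and $((A^\top R_0)^\top Q)\alpha=R_0^\top R_0$.
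The computed $Q$ is $F\Lambda+\OO(\uu)$ for a diagonal matrix $\Lambda$ of signs.
By (M1), the computed system has matrix $T(T\Lambda+\OO(\uu))$ and right-hand side $T(T+\OO(\uu))$.
By (M3) with $D_1=T^{3/2}$ and $D_2=T^{1/2}$, we get $\alpha=\OO(1)$ and $T\Lambda\alpha=T+\OO(\uu)$.
Hence $A\tilde P_0=KT\Lambda\alpha+\OO(\uu)=KT+\OO(\uu)$.

We can now apply Lemma~\ref{lmS} with $V=F$, $\Psi=K$, and $S=FT$.
Since $K^+FT=(I+N^\top N)^{-1}T$, formula \eqref{modelY} gives
\begin{align*}
\eps\Delta\bm e_2=-\tfrac4{29}\bm h_1+\OO(\eps+\delta).
\end{align*}
For small $c_0$, every entry of $\Delta\bm e_2$ exceeds $1/(32\eps)$ in modulus.
The entries of $X_0^\pm\bm e_2$ have modulus $\uu/(64\eps)$, and $X_0^\pm\bm e_1=\bm0$.
By (M4), $Y_1=\fl(X_0^\pm+\Delta)=\Delta$ for both signs.

In both solvers, all stored quantities other than the approximations are determined by $A$ and $R_0$.
The two runs therefore have the same $S_k$ and add the same corrections to the same $Y_1$.
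Consequently, their true residuals differ by $B_+-B_-$ for every $k\ge1$, and so do their residual gaps.
Since $\|B_+-B_-\|=2z\|A\bm h_2\|\ge2z$, the triangle inequality gives \eqref{gaplower}.
\end{proof}

\section{Concluding remarks}\label{sec5}

The quantity $\max_j\|Y_j\|$ in the residual gap bound for Bl-CIRS cannot be replaced by $\|X^*\|$, or by the largest approximation norm of the unsmoothed solver, without a factor of order $\cond(A)$.
This holds already for two right-hand sides and a positive definite matrix.
For Bl-CG, Gl-CIRS has no such growth, so the two schemes differ in the worst case.
Theorem~\ref{thtrade} shows that a remedy with bounded peak factor and bounded amplification must give up invariance under column scaling or under orthogonal mixing of the right-hand sides.

These results are consistent with the experiments in \cite{AIM24}.
Let $\bm v$ be a unit left singular vector for the smallest singular value of $A$.
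Then $\|X^*\|\ge\|A^{-1}\|_2\|\bm v^\top B\|$, so in exact arithmetic with $X_0=O$ we have $\|Y_k\|\le(1+\|B\|/\|\bm v^\top B\|)\|X^*\|$.
Large growth thus requires $B$ to be nearly orthogonal to $\bm v$.
For Gaussian $B$, the ratio $\|B\|/\|\bm v^\top B\|$ is typically of order $\sqrt n$, whatever the condition number.

Our analysis is a worst-case one and includes no numerical experiments.
We leave open the order of the optimal causal amplification factor for $s=2$, and the behavior of the weighted scheme \eqref{weighted} in finite precision.

\appendix
\section{The case of a zero initial guess}\label{app}

Theorem~\ref{thfp} uses a small nonzero initial guess and right-hand sides of very different norms.
For Bl-CG and $\eps\lesssim\sqrt{\uu}$, both features can be removed by adding one iteration.

Let $\bm w,\bm f,\bm d,\bm g\in\mathbb{R}^6$ be obtained by prepending two zeros to $\bm h_1,\bm h_2,\bm h_3,\bm h_4$, respectively.
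Let $\bm a$ and $\bm b$ be the first two coordinate vectors of $\mathbb{R}^6$.
Keeping $T$, $N$, and $z$, set
\begin{gather*}
F:=[\bm w,\bm f],\quad J:=[\bm a,\bm g],\quad C:=[\bm d,\bm b],\quad K:=F+JN,\quad Z:=F+CT,\\
\bar A:=KTK^\top+JJ^\top+(C-FT)(C-FT)^\top,\quad A:=\bar A-\eps^2\bm w\bm w^\top,\\
M_\pm:=\begin{bmatrix}1&\pm z\\0&1\end{bmatrix},\quad B_\pm:=CM_\pm .
\end{gather*}
The columns of $B_\pm$ are orthonormal up to $\OO(z)$.
The matrix $[C-FT,K,J]$ is unit triangular with bounded entries in the orthonormal basis $[C,F,J]$, so it is well conditioned.
Hence, for small $\eps$, both $\bar A$ and $A$ are positive definite with condition numbers of order $1/\eps$.
The relations \eqref{struct} follow from $K^\top Z=I$, $K^\top J=N^\top$, $J^\top Z=O$, and $(C-FT)^\top[Z,J]=O$.
The entries of $A$ are bounded integer multiples of $\eps/16$, because the term in $\eps^2$ has been removed.

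\begin{theorem}\label{thzero}
Assume the arithmetic of section~\ref{sec41}, with Householder transformations stored in the usual form $I-\tau\bm v\bm v^\top$, where the leading entry of $\bm v$ is one.
There are absolute constants $c_0,c_1>0$ such that the following holds for the systems $AX=B_\pm$ with $X_0=O$, whenever $\eps$ is a power of two and $\uu/c_0\le\eps\le c_0\sqrt{\uu}$.
Three iterations of unsmoothed Bl-CG give a true residual norm of at most $c_1\uu$ for both signs.
For Bl-CG with Bl-CIRS, $Y_k$ and $S_k$ are the same for both signs and \eqref{gaplower} holds for every $k\ge2$ that is reached.
\end{theorem}

\begin{proof}
We have $A=\bar A+\OO(\uu)$, so Lemmas~\ref{lmCG} and \ref{lmS} are available.
We follow the first iteration explicitly.
All its operations are exact by (M5), except for the two roundings that we point out.

In the QR decomposition of $B_\pm$, the first Householder vector is $\bm a+\bm d$ or $\bm a-\bm d$, with $\tau=1$.
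The second transformation at most changes a sign.
Thus the computed factors are $C$ and $M_\pm$ up to signs, which cancel because rounding is symmetric.
It follows that
\begin{align*}
W_0=C-FT=[\bm d-\eps\bm w,\ \bm b-\bm f],\quad \sigma_0=I,\quad \alpha_0=M_\pm,\quad \tilde P_0=B_\pm .
\end{align*}
Let $\theta\in\{1/2,1\}$.
The last four entries of $\pm z\bm d-\theta\bm f$ lie in $\mathbb F$ and exceed $1/8$ in modulus, whereas those of $z\eps\bm w$ equal $\uu/64$.
By (M4), the first rounding is
\begin{align}
\fl\bigl(W_0\,(\pm z,\theta)^\top\bigr)=\pm z\bm d+\theta(\bm b-\bm f). \label{absorb}
\end{align}

Without smoothing, \eqref{absorb} with $\theta=1$ gives $R_1=FT$.
Then $\beta_0=-T^2$ and $P_1=FT+CT^2=ZT$.
Moreover, $X_1=B_\pm$ and $B_\pm-AX_1=FTM_\pm=FT+\OO(\uu)$.
Lemma~\ref{lmCG} now gives $B_\pm-AX_3=FT-KT-R'+\OO(\uu)=\OO(\uu)$.

With Bl-CIRS, we have $V_1=B_\pm$, $\tilde Q_1=C$, $\tilde\xi_1=M_\pm$, and $\tilde U_1=W_0$.
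The second rounding is $\fl((1\pm\eps)^2/4)=(1\pm2\eps)/4$, which follows from (M4) and $\eps^2\le c_0^2\uu$.
Hence the computed normal equations are $\diag(1,2)\,\tilde\eta_1=M_\pm$.
Using \eqref{absorb} with $\theta=1/2$, we obtain
\begin{align*}
Y_1=[\bm d,\ \tfrac12\bm b\pm z\bm d],\quad S_1=[\eps\bm w,\ \tfrac12(\bm b+\bm f)],\quad \tilde\zeta_1=\diag(0,\tfrac12),\quad R_1=FT,\quad P_1=ZT .
\end{align*}
Among the quantities passed to the next iteration, only the approximations depend on the sign.

By Lemma~\ref{lmCG}(a), the next auxiliary matrix satisfies the hypothesis of Lemma~\ref{lmS} with
\begin{align*}
V=Z+[\bm0,\tfrac12\bm b]=[\bm w+\eps\bm d,\ \bm f+\tfrac32\bm b],\qquad
\Psi=[\bm w+\tfrac12(\bm a+\bm g),\ \tfrac12(\bm a+\bm b+\bm f)].
\end{align*}
Here
\begin{align*}
\Psi^\top\Psi=\begin{bmatrix}3/2&1/4\\1/4&3/4\end{bmatrix},\qquad \Psi^\top S_1\bm e_2=\begin{bmatrix}0\\1/2\end{bmatrix},\qquad \bm e_1^\top\Psi^+S_1\bm e_2=-\frac2{17}.
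\end{align*}
Thus $\eps\Delta\bm e_2=-\frac2{17}\bm w+\OO(\eps+\delta)$, and the last four entries of $\Delta\bm e_2$ exceed $1/(32\eps)$ in modulus.
The corresponding entries of $Y_1\bm e_2$ have modulus $\uu/(64\eps)$, and they are the only entries of $Y_1$ that depend on the sign.
By (M4), $Y_2$ is the same for both signs, and hence so is every later $Y_k$.
Since $\|B_+-B_-\|=2z$, the bounds \eqref{gaplower} follow as in section~\ref{sec43}.
\end{proof}

\end{document}
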